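# Mixing Points Under a Partial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Place $n$ dots on the unit interval subject to a partial order, and repeatedly send a random dot to a uniformly random position among those the order allows. This is the Gibbs sampler, or "rook's move" walk, on the order polytope. We prove that for every order of height at most $h$ it mixes, from every starting point, in $O(n^2h\log n)$ steps, and that this bound is attained up to a constant factor whenever $3\le h\le n$. The upper bound needs no eigenfunction; it comes from counting the collisions of two walkers that travel backward in time. We also treat real-valued monotone surfaces over a periodic strip of width $L$, in any fixed dimension and with any fixed positive rational slope. There the chain needs $L^2$ moves per site, up to a factor polylogarithmic in the number of sites.

## 1 Introduction

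The simplest way to sample a continuous system with hard constraints is to resample one coordinate at a time. Such chains are easy to run and have no parameters to tune. Their exact rates of convergence, however, are known mostly for models in which the expected motion of a coordinate is a linear function of the others.

A basic family of examples comes from partial orders. Given a poset $P$ on $n$ elements, assign each element a point of $[0,1]$, called a dot, so that the order is respected. These assignments form the *order polytope* of $P$ [20]. A total order gives the one-dimensional hard-core gas, and a piece of $\mathbb Z^d$ gives a monotone surface with real heights. In general, reading a uniform configuration from left to right gives a uniform linear extension of $P$, and computing the volume of the polytope is #P-hard [3].

Randall and Winkler [19] showed that for a total order the single-dot chain mixes in $\Theta(n^3\log n)$ steps. Caputo, Labbé and Lacoin [5] later found the constant and proved cutoff. For general convex bodies, bounds on this walk were given by Laddha and Vempala [15] and recently by Kook and Vempala [13], who obtain $O(n^3C_{\rm PI})$ steps from a warm start. The Poincaré constant $C_{\rm PI}$ of an order polytope is always at least $1/12$, as the sum of the coordinates shows, so this bound is never less than cubic. Nor does it cover a start from a single point. Huber [11] used the dots to sample quickly from posets of height two and bounded degree.

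One can also walk on the linear extensions themselves. Adjacent transpositions mix in $O(n^3\log n)$ steps [4, 23], and need that many even when $P$ has no relations. Wang [22] recently showed that a nonlocal shuffle gives approximate samples in $O(n^2\log n)$ operations. The experiments of Talvitie, Niinimäki and Koivisto [21] point to the need for mixing bounds that depend on the instance.

Our question is what makes the local continuous chain slow. For a total order, a dot moves on average to the midpoint of its two neighbors, and a sine-weighted sum of positions is an eigenfunction. For a partial order, the neighbors are a maximum and a minimum whose identities keep changing, and the expected positions satisfy no closed equation. Nevertheless the worst case is governed by one parameter, the *height*, which is the largest size of a totally ordered subset.

**THEOREM 1.1.** *For $3\le h\le n$, the largest mixing time of the single-dot chain, over all posets with $n$ elements and height at most $h$, is $\Theta(n^2h\log n)$. The implied constants are absolute.*

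Almost all posets have height three [12], so almost all mix in $O(n^2\log n)$ steps. The upper bound has a finer form. Let $\beta(P)$ be one plus the expected number of consecutive pairs in a uniform linear extension that are comparable in $P$. This number never exceeds the height, and $n\beta(P)$ is the total area of the coordinate shadows of the polytope divided by its volume.

**THEOREM 1.2.** *For every poset $P$ with $n\ge2$ elements, the mixing time is $O(n^2\beta(P)\log n)$.*

Surfaces should be faster still. The "Lifshitz law" predicts that an interface of linear size $L$ equilibrates after about $L^2$ moves per site. For integer monotone surfaces over $\mathbb Z^2$, versions of this law are due to Wilson [23], to Caputo, Martinelli and Toninelli [6], and to Laslier and Toninelli [16]. They rely on the correspondence with lozenge tilings. With real heights and periodic sides we can handle every dimension.

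Fix a vector $p\in\mathbb Z^d$ with positive entries and greatest common divisor 1. Let $\Lambda$ be a subgroup of finite index in $\{v\in\mathbb Z^d:p\cdot v=0\}$. The *periodic strip* of slope $p$ and width $L$ is the set $\{v\in\mathbb Z^d/\Lambda:1\le p\cdot v\le L\}$, with the order generated by $v\prec v+\mathbf e_i$.

**THEOREM 1.3.** *On a periodic strip of width $L$ with $n\ge2$ sites, the mixing time lies between $c\,nL^2$ and $C\,nL^2\log^5n$, where $c,C>0$ depend only on $d$ and $p$.*

To prove Theorem 1.2 we keep the two coupling phases of [19], but analyze the first in a different way. The discrepancy between two coupled chains is carried by a walker moving backward in time, as it is in linear models [8, 9]. Here the walker's route is complicated, but its position in the interval is nearly a martingale. This limits how often two walkers can collide, which in turn limits how long one can survive. Theorem 1.3 follows by applying Theorem 1.2 inside short subintervals.

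## 2 $n$ Dots Under a Partial Order

Throughout, $n\ge2$ and logarithms are natural. The state space is
$$\mathcal O(P)=\{x\in[0,1]^P:\ x_u\le x_v\text{ whenever }u\prec v\}.$$
For a dot $v$, put
$$a_v=\max_{u\prec v}x_u,\qquad b_v=\min_{w\succ v}x_w,\qquad s_v=b_v-a_v,$$
where an empty maximum is 0 and an empty minimum is 1. The *move* $(v,\lambda)$ replaces $x_v$ by $(1-\lambda)a_v+\lambda b_v$. A step of the chain is a move with $v\in P$ and $\lambda\in[0,1]$ independent and uniform. It resamples $x_v$ from its conditional law under the uniform measure $\sigma$ on $\mathcal O(P)$, so the chain is reversible with respect to $\sigma$.

The *mixing time* is the number of steps needed to bring the total variation distance from $\sigma$ down to $1/4$, from the worst starting state. After $k$ times as many steps the distance is at most $2^{-k}$. We often work in continuous time, where each dot moves at the rings of its own Poisson clock of rate one.

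In the *linear coupling* of [19], several copies of the chain use the same moves. This coupling preserves the coordinatewise order and never increases the distance $\|X-Y\|_\infty$ between two copies. The letter $U$ always denotes a stationary copy.

Let $\operatorname{ext}(P)$ be the number of linear extensions. The polytope splits into $\operatorname{ext}(P)$ simplices of volume $1/n!$, one for each extension. Hence, under $\sigma$, the order of the dots is a uniform linear extension. Their sorted positions are independent of it, and are distributed as $n$ sorted uniform points. Define
$$F_v=\frac{n\operatorname{ext}(P-v)}{\operatorname{ext}(P)},\qquad B=\sum_vF_v .$$

**LEMMA 2.1.** *If $g\ge0$ does not depend on $x_v$, then*
$$\mathbb E_\sigma[g/s_v]=F_v\,\mathbb E_{P-v}[g],\tag{1}$$
*where the second expectation is uniform on $\mathcal O(P-v)$. Every antichain $A$ satisfies $\sum_{v\in A}F_v\le n$. If $P$ has height $h$, then $n\le B=n\beta(P)\le nh$.*

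*Proof.* Forgetting $x_v$ projects $\mathcal O(P)$ onto $\mathcal O(P-v)$, with fibers of length $s_v$. The ratio of the two volumes is $F_v$, which gives (1).

The second assertion is the inequality $\sum_{v\in A}\operatorname{ext}(P-v)\le\operatorname{ext}(P)$ of Edelman, Hibi and Stanley [7]. Since $P$ is a union of $h$ antichains, $B\le nh$.

Finally, insert $v$ into a linear extension of $P-v$ at the earliest legal place. This is a bijection onto the extensions of $P$ in which $v$ comes first or directly follows an element below it. Summing over $v$ gives $B=n\beta(P)\ge n$. ∎

Sections 4 and 5 use the censoring inequality of Peres and Winkler [17], in the following form. Suppose $[0,1]$ is partitioned into intervals, called *windows*. A *confined* move of $v$ resamples $x_v$ uniformly on the part of $[a_v,b_v]$ that lies in its current window.

**LEMMA 2.2.** *Start from a law whose density with respect to $\sigma$ is bounded and increasing, and move a fixed sequence of dots. If some of the moves are omitted or confined, the final expectation of a bounded increasing function can only increase.*

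*Proof.* Let $K$ be the operator of a move of $v$, and let $K'$ be that of the omitted or confined move. Both are conditional expectations in $L^2(\sigma)$, so both are self-adjoint, and $KK'=K$. Both preserve increasing functions, since the endpoints of the resampling interval are increasing in $x$. Increasing functions of one variable are positively correlated, so for increasing $f$ and $g$,
$$\langle Kf,g\rangle=\langle KK'f,g\rangle\le\langle K'f,g\rangle .$$
Now alter the moves one at a time. Take $f$ to be the density just before the altered move, and $g$ the expected final value of the function given the state just after it. ∎

## 3 The Upper Bound

We begin with the second phase of the coupling, which follows [19]. It shows that being polynomially close is enough. Put $\delta=1/(200n^3)$.

**LEMMA 3.1.** *Suppose that, for every starting state of $X$, the linear coupling satisfies*
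$$\Pr\big(\|X(t)-U(t)\|_\infty>\delta\big)\le1/10$$
*at the continuous time $t$. Then the chain mixes in continuous time $O(t+\log n)$, and in $O(n(t+\log n))$ discrete steps.*

*Proof.* In discrete time, run the linear coupling for $\lceil20nt\rceil$ steps. With probability at least $19/20$ this includes all moves up to time $t$, and further moves do not increase the distance.

Next make $m=\lceil n\log(20n)\rceil\le3n^2$ steps. In each, choose the same dot $v$ in both chains and couple its two new positions optimally. If the chains are within $\delta$, corresponding endpoints of the two intervals differ by at most $\delta$. The new positions then disagree with probability at most $2\delta/s_v(U)$, and if they agree the chains remain within $\delta$.

By (1), the mean of $2\delta/s_v(U)$ is $2\delta B/n\le2\delta n$. So the chance that the chains start this phase within $\delta$ and some disagreement occurs is at most $2\delta nm\le0.03$. The chance that some dot is never chosen is at most $ne^{-m/n}\le0.05$. The chains therefore coalesce except with probability $0.1+0.05+0.03+0.05<1/4$.

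In continuous time, begin the second phase at time $t$. Its $m$ moves take time at most $20m/n$ with probability at least $19/20$, and the same sum applies. ∎

The main work is in the first phase.

**LEMMA 3.2.** *There is an absolute constant $C$ with the following property. Let $T=CB$. There is an event of probability at least $19/20$, determined by $U(0)$ and the moves in $(0,T]$, on which*
$$\|X(T)-U(T)\|_\infty\le\tfrac12\|X(0)-U(0)\|_\infty$$
*holds simultaneously for all initial states $X(0)$.*

*Proof.* Index the moves in $(0,T]$ by $i$, so that move $i$ is $(v_i,\lambda_i)$ and occurs at time $t_i$. Let $[a_i,b_i]$ be the interval used by $U$ in this move, and put
$$r_i=\lambda_i(1-\lambda_i)(b_i-a_i).$$
Almost surely $0<r_i\le1$ for all $i$. Until we reach (5), the moves and both initial states are fixed. The only randomness is that of the walkers we now introduce.

*The backward walker.* A walker starts on a given dot $v_*$ at time $T$ and travels backward in time. If it is on $v_i$ when it reaches time $t_i$, we say that it *visits* move $i$. It then jumps as follows.

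- With probability $1-\lambda_i$, it goes to a dot $u\prec v_i$ that maximizes $X_u(t_i-)$.
- With probability $\lambda_i$, it goes to a dot $w\succ v_i$ that minimizes $U_w(t_i-)$.

Ties are broken by a fixed rule. If the required dot does not exist, the walker is absorbed at the endpoint 0 or 1, respectively. Let $q$ be the probability that it reaches time 0 unabsorbed.

Write $Y=X-U$, with $Y=0$ at the two endpoints. Since $U_u(t_i-)\le a_i$, and $X_w(t_i-)$ is at least the upper end of the interval used by $X$, we have
$$Y_{v_i}(t_i)\le(1-\lambda_i)Y_u(t_i-)+\lambda_iY_w(t_i-).$$
Iterating gives
$$Y_{v_*}(T)\le q\,\|Y(0)\|_\infty.\tag{2}$$
We will show that $q\le1/2$.

*Collisions.* Define the *position* of the walker to be the current $U$-value of its dot, or the endpoint at which it was absorbed. At a visit to move $i$ the position changes in two stages. First it jumps from $(1-\lambda_i)a_i+\lambda_ib_i$ to $a_i$ or $b_i$, and this jump has mean zero. Then, if the walker went down to a dot $u$, the position *slips* from $a_i$ down to $U_u(t_i-)$. Between visits it is constant. Positions lie in $[0,1]$, so the expected total slip is at most 1.

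Let $G_i$ be the probability of visiting move $i$. Run two independent walkers from $v_*$, and follow the expected distance between their positions. By Jensen's inequality, the mean-zero jumps never decrease it. With probability $G_i^2$ both walkers visit move $i$, and then their distance jumps from 0 to a value with mean $2r_i$. The slips remove at most 2 in expectation, and the final distance is at most 1. Hence
$$\sum_iG_i^2r_i\le\tfrac32.\tag{3}$$
This is a discrete relative of Krylov's occupation estimate for martingales [14].

One would like to bound the expected number of visits by applying Cauchy–Schwarz to (3). That leads to $\sum_i1/r_i$, whose mean diverges logarithmically because $\lambda_i$ can be near 0 or 1. We avoid the loss by weighting consecutive visits with ratios that telescope.

*Links.* Call $(i,j)$ a *link* if $v_j$ is strictly above or below $v_i$ in $P$, and $j$ is the last move of $v_j$ before $t_i$. Let $D_{ij}$ be the distance from $U_{v_j}(t_i-)$ to $[a_i,b_i]$. Consecutive visits of the walker form a link $(i,j)$, and the slip between them equals $D_{ij}$. Define
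$$w_{ij}=\Big(\frac{r_j}{r_i}\Big)^{1/4}\exp\Big(\frac{t_i-t_j}{4}-\frac{nD_{ij}}2\Big),\qquad Q=\sum_{\text{links}}\frac{w_{ij}^2}{r_i+r_j}.$$
Note that $Q$ depends on neither $X$ nor $v_*$.

Let $G_{ij}$ be the probability that the walker visits $i$ and next visits $j$. Then $\sum_jG_{ij}\le G_i$ and $\sum_iG_{ij}\le G_j$, so (3) gives $\sum G_{ij}^2(r_i+r_j)\le3$. By Cauchy–Schwarz, the expected total weight of the links that the walker uses is
$$\sum_{\text{links}}G_{ij}w_{ij}\le\sqrt{3Q}.\tag{4}$$

Let $\mathcal G$ be the event that

1. every dot moves both in $(0,T/4]$ and in $[3T/4,T]$;
2. $r_i\ge e^{-T/4}$ for all $i$;
3. $Q\le4000\,TB$.

Suppose $\mathcal G$ holds and the walker survives, visiting $i_0,\dots,i_k$ in that order. Condition 1 forces $t_{i_0}\ge3T/4$ and $t_{i_k}\le T/4$. Let $Z$ be the total slip. Using $w\ge\log w$ and telescoping, we get
$$\sum_{l<k}w_{i_li_{l+1}}\ \ge\ \frac14\log\frac{r_{i_k}}{r_{i_0}}+\frac{t_{i_0}-t_{i_k}}4-\frac{nZ}2\ \ge\ \frac T{16}-\frac{nZ}2 .$$
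Thus the total weight plus $nZ/2$ is at least $T/16$ for a surviving walker, and it is nonnegative for every walker. Taking expectations and using (4) gives $qT/16\le\sqrt{3Q}+n/2$. Since $n\le B$ and $T=CB$,
$$q\le16\sqrt{12000/C}+8/C\le\tfrac12\tag{5}$$
for large $C$.

Together with (2), this bounds $Y(T)$ from above. Reversing the order of $P$ and replacing $x$ by $1-x$ and $\lambda$ by $1-\lambda$ leaves $\mathcal G$ unchanged, so the same bound holds for $-Y(T)$.

*The probability of $\mathcal G$.* We now average over the moves and $U(0)$. For any $s,r'>0$, writing $r=\lambda(1-\lambda)s$, we have
$$\int_0^1\frac{(r'/r)^{1/2}}{r+r'}\,d\lambda\le\frac4s\int_0^\infty\frac{dz}{\sqrt z\,(1+z)}=\frac{4\pi}s.\tag{6}$$
To see this, use the symmetry about $\lambda=1/2$, the bound $r\ge\lambda s/2$ for $\lambda\le1/2$, and the substitution $z=\lambda s/(2r')$. The right side of (6) does not depend on $r'$.

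Each dot moves at rate one, with a $\lambda$ independent of the past. Let $A_u(t)$ be the time since $u$ last moved, or $t$ if it has not moved. Let $D_{vu}(x)$ be the distance from $x_u$ to $[a_v,b_v]$. Then (6) yields
$$\mathbb EQ\le4\pi\int_0^T\sum_v\mathbb E\Big[\frac1{s_v(U(t))}\sum_{u\prec v\text{ or }u\succ v}e^{A_u(t)/2}\,e^{-nD_{vu}(U(t))}\Big]dt.$$
Given the ringing times of all the clocks, $U(t)$ still has law $\sigma$. It is therefore independent of the $A_u(t)$, and $\mathbb Ee^{A_u(t)/2}\le2$. By (1), the term for $v$ is at most
$$2F_v\,\mathbb E_{P-v}\sum_{u\prec v\text{ or }u\succ v}e^{-nD_{vu}}.$$

Condition on the linear extension of $P-v$, and let $y_1<\dots<y_{n-1}$ be the sorted positions. If there are dots below $v$, then $a_v=y_k$ for a fixed $k$, and those dots occupy some of $y_1,\dots,y_k$. The difference $y_k-y_{k-l}$ has the law of $y_l$. So their expected contribution to the sum is at most
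$$1+\sum_{l=1}^{n-1}\mathbb Ee^{-ny_l}=1+(n-1)\int_0^1e^{-ny}dy\le2.$$
The same holds for the dots above $v$. Hence $\mathbb EQ\le32\pi TB$, and condition 3 fails with probability less than $0.03$.

Condition 1 fails with probability at most $2ne^{-T/4}$. Since $\Pr(\lambda(1-\lambda)<z)\le4z$, formula (1) shows that condition 2 fails with probability at most $4TBe^{-T/4}$. As $n\le B\le T$ and $T\ge C$, these two bounds add up to less than $0.02$ for large $C$. ∎

*Proof of Theorem 1.2.* Apply Lemma 3.2 to $2k$ consecutive periods of length $T$. The expected number of periods in which its event fails is at most $k/10$. So with probability at least $9/10$ the distance is halved in at least $k$ periods, and it does not grow in the others. Thus
$$\Pr\big(\|X(2kT)-U(2kT)\|_\infty\le2^{-k}\text{ for all }X(0)\big)\ge\tfrac9{10}.\tag{7}$$
Take $k=\lceil\log_2(1/\delta)\rceil$ and apply Lemma 3.1. The chain mixes in continuous time $O(B\log n)$, and in $O(nB\log n)$ steps. ∎

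Since $B=n\beta(P)\le nh$, this also proves the upper bound in Theorem 1.1.

Because (7) covers all starting states at once, it bounds the cost of coupling from the past [18], which Huber applied to the dots in [11]. For comparison, his exact sampler for general posets [10] takes expected time $O(n^3\log n)$.

**COROLLARY 3.3.** *With exact real arithmetic, monotone coupling from the past produces an exactly uniform linear extension in an expected $O(n^2\beta(P)\log n)$ moves.*

*Proof.* Run the chains from the all-zero and all-one states, from time $-t$ to time 0. Double $t$, reusing the moves, until the $n$ intervals between corresponding dots are disjoint. Then output their order. A stationary chain $U$ using the same moves is caught between the two, so the output is the order of $U(0)$, which is uniform.

By (7), a block of length $2kT$ brings the extreme states within $2^{1-k}$ of each other with probability at least $9/10$, independently for different blocks. The dots of $U(0)$ are more than $2^{2-k}$ apart except with probability at most $n^22^{2-k}$. Take $l$ blocks and $k=\lceil2\log_2n\rceil+l+2$. Then $t=2lkT$ suffices except with probability at most $10^{-l}+2^{-l}$. Summing over $l$, the final $t$ has mean $O(T\log n)$. ∎

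*Remark.* Theorem 1.2 also holds if the dots are moved in a fixed cyclic order. Place the moves at times $1/n,2/n,\dots$ and take $T$ to be an integer. Each dot then moves $T$ times, condition 1 is automatic, and $e^{A_u/2}\le e^{1/2}<2$, so the proof of Lemma 3.2 goes through. A single sweep serves as the second phase in Lemma 3.1.

## 4 The Lower Bound

A slow poset is obtained by squeezing a totally ordered set between two large antichains.

**LEMMA 4.1.** *For $3\le h\le n$ there is a poset with $n$ elements and height at most $h$ whose mixing time is $\Omega(n^2h\log n)$.*

*Proof.* We may assume that $n$ is large. Put $m=\min(h-2,\lfloor n/3\rfloor)$ and $k=\lfloor(n-m)/2\rfloor$, so that $m=\Omega(h)$ and $k=\Omega(n)$. Take two antichains $A$ and $A'$ of size $k$, with
$$A\prec c_1\prec\dots\prec c_m\prec A'.$$
If one dot is left over, make it incomparable to the rest. In continuous time it evolves independently, and we ignore it.

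Start from $X_v(0)=(1+U_v(0))/2$. This law has the increasing density $2^n\mathbf 1\{\min_vx_v\ge1/2\}$. Let $\tilde X$ be a faster chain with the same start, in which every dot of $A\cup A'$ makes an extra move just before each move of any $c_j$. By Lemma 2.2, $X(t)$ stochastically dominates $\tilde X(t)$. The faster chain has an eigenfunction, so we can apply Wilson's second-moment method [23] to it.

The positions $z_j=\tilde X_{c_j}$ form a Markov chain. A move of $c_j$ replaces $z_j$ by $(1-\lambda)z_{j-1}+\lambda z_{j+1}$, where
$$z_0=\xi z_1,\qquad z_{m+1}=1-\xi'(1-z_m),$$
and $\xi,\xi'$ are fresh maxima of $k$ uniform variables. These have mean $k/(k+1)$. Hence the centered vector $y_j=z_j-\mathbb E_\sigma x_{c_j}$ has drift $-Hy$, where $H$ is the symmetric matrix with quadratic form
$$\frac12\sum_{j<m}(y_{j+1}-y_j)^2+\frac{y_1^2+y_m^2}{2(k+1)} .$$
Testing on a constant vector shows that the least eigenvalue of $H$ satisfies $0<\gamma\le1/(m(k+1))$.

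Let $\phi$ be the corresponding eigenvector, with $\sum_j\phi_j=1$. By the Perron–Frobenius theorem it is positive and symmetric under $j\mapsto m+1-j$. The eigenvalue equation shows that it is concave. It follows that $\sum_j\phi_j^2\le\max_j\phi_j\le3/m$. The increasing function
$$\Psi(x)=\sum_j\phi_jx_{c_j}-\tfrac12$$
has mean zero under $\sigma$, and $e^{\gamma t}\Psi(\tilde X(t))$ is a martingale.

As in [19], we control the jumps by comparing gaps with those of a stationary chain. Run such a chain from $U(0)$, using the same moves as $\tilde X$, and define $u_0,\dots,u_{m+1}$ for it as we defined $z_0,\dots,z_{m+1}$. Let $\mathcal A$ be the event that $u_1\ge1/8$ at time 0. Since $u_1$ has mean at least $1/3$ and variance at most $1/n$, we have $\Pr(\mathcal A)\to1$.

On $\mathcal A$ we have $\Psi(X(0))\ge1/16$. Moreover the sequence
$$0,\quad8u_0-z_0,\quad\dots,\quad8u_{m+1}-z_{m+1},\quad7$$
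is initially nondecreasing, because $8u_j-z_j=(15u_j-1)/2$ for $1\le j\le m$. (The terms with indices $0$ and $m+1$ are read after the extra moves, which make each a convex combination of its two neighbors.) A move of $c_j$ also replaces a term by a convex combination of its neighbors, so the sequence stays nondecreasing. Thus on $\mathcal A$ every jump of $z_j$ is at most
$$z_{j+1}-z_{j-1}\le8(u_{j+1}-u_{j-1}).$$
The difference $u_{j+1}-u_{j-1}$ is a sum of two uniform spacings, so its mean square is at most $6/n^2$.

Now let $t=\frac14m(k+1)\log n$. Summing the squared jumps of the martingale gives
$$\mathbb E\Big[\big(\Psi(\tilde X(t))-e^{-\gamma t}\Psi(X(0))\big)^2;\ \mathcal A\Big]\le t\cdot\frac3m\cdot\frac{64\cdot6}{n^2}=O\Big(\frac{\log n}n\Big).$$
On $\mathcal A$ we have $e^{-\gamma t}\Psi(X(0))\ge n^{-1/4}/16$. So the increasing event $E=\{\Psi>n^{-1/3}\}$ has probability tending to 1 for $\tilde X(t)$, and hence for $X(t)$. Under $\sigma$, each $x_{c_j}$ has variance at most $1/n$, and therefore so does $\Psi$. Thus $\sigma(E)\to0$.

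Finally we return to discrete steps. By Lemma 2.2, the probability of $E$ is nonincreasing in the number of steps. With probability tending to 1, at least $nt/2$ moves occur by time $t$. So after $\lfloor nt/2\rfloor=\Omega(n^2h\log n)$ steps, $E$ still has probability $1-o(1)$, and the chain has not mixed. ∎

This completes the proof of Theorem 1.1.

## 5 Monotone Surfaces

The quantity $B$ adds up contributions from all dots, even those that relax side by side. For posets of bounded degree, the sum can be traded for the square of the largest term.

**THEOREM 5.1.** *Let $F=\max_vF_v$, and suppose that the Hasse diagram of $P$ has degrees at most $\Delta$, where $\Delta\ge1$. Then the mixing time is $O(\Delta^6F^2\,n\log^5n)$.*

We first show that many small gaps rarely occur together.

**LEMMA 5.2.** *For every set $A$ of dots and every $\varepsilon>0$,*
$$\sigma\big(x_v-a_v\le\varepsilon\text{ for all }v\in A\big)\le\prod_{v\in A}(e\,\varepsilon F_v).$$

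*Proof.* Put $\alpha_v=x_v-a_v$. By Stanley's theorem [20], the map $x\mapsto\alpha$ is a volume-preserving bijection from $\mathcal O(P)$ to the chain polytope of $P$. This polytope consists of the nonnegative vectors whose sum on each totally ordered subset is at most 1. Its projection along $v$ is the chain polytope of $P-v$. So, as in (1), the length $\ell_v$ of the fiber through $\alpha$ satisfies $\mathbb E[1/\ell_v]=F_v$.

Let $\rho$ be the density of $(\alpha_v)_{v\in A}$, and let $\mathcal H$ be its differential entropy. Given all other coordinates, $\alpha_v$ is uniform on an interval of length $\ell_v$. Conditioning reduces entropy, so the chain rule and Jensen's inequality give
$$\mathcal H\ge\sum_{v\in A}\mathbb E\log\ell_v\ge-\sum_{v\in A}\log F_v.$$
As a marginal of a uniform law on a convex body, $\rho$ is log-concave. Every log-concave density on $\mathbb R^j$ satisfies $\mathcal H\le j-\log\sup\rho$ (see [2]). Hence $\sup\rho\le\prod_{v\in A}(eF_v)$, and we integrate over $[0,\varepsilon]^A$. ∎

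*Proof of Theorem 5.1.* We lower a barrier in small stages, in the spirit of [6]. Our barriers are distorted copies of the stationary law, so no estimate of height fluctuations is needed.

If $\Delta^2F>n$ the result follows from Theorem 1.2, so assume $\Delta^2F\le n$. Let $M=\lceil2e^3\Delta^2F\rceil$, and let $\eta=n^{-c_0}$ for a large absolute constant $c_0$.

*Clusters.* Fix a partition of $[0,1]$ into intervals of length at most $2/M$. A *cluster* of $U$ is a component of the Hasse diagram restricted to the dots in one interval. The dots in an interval form an order-convex set, so different clusters in the same interval are incomparable.

Call $v$ *short* if $U_v-a_v(U)\le2/M$. The upper end of each edge in a cluster is short. So in a cluster with at least two dots, the short dots make up at least a $1/(\Delta+1)$ fraction, and they are connected in the square of the Hasse diagram. That graph has degrees at most $\Delta^2$, and so has at most $n(e\Delta^2)^j$ connected sets of size $j$. By Lemma 5.2, each such set is entirely short with probability at most $(e^2\Delta^2)^{-j}$. Take $j=\lceil\log(n/\eta)\rceil$. Then, except with probability at most $\eta$, every cluster has at most $K=(\Delta+1)j=O(\Delta\log n)$ dots.

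*One stage.* Let $\theta:[0,1]\to[0,1]$ be concave, strictly increasing and piecewise linear, with $\theta(1)=1$. Let $\mu_\theta$ be the law of $(\theta(U_v))_v$. Its density with respect to $\sigma$ is $\prod_v\psi(x_v)$, where $\psi$ is zero below $\theta(0)$ and is the derivative of $\theta^{-1}$ above it. This density is bounded and increasing.

Choose a parity, and call the points $i/M$ with $0<i<M$ and $i$ of that parity the *cuts*. Let $\hat\theta$ agree with $\theta$ at the cuts, fix 0 and 1, and be linear in between. It has the same properties as $\theta$. Divide $[0,1]$ into windows at the images of the cuts.

The configurations $\theta(U)$ and $\hat\theta(U)$ assign each dot to the same window. Given this assignment, $\hat\theta(U)$ is uniform. Under confined moves the clusters evolve independently, each as a rescaled copy of the single-dot chain for its own poset. By the continuous-time form of Theorem 1.2, a cluster of at most $K$ dots comes within $\eta/n$ of uniform, from any state, in time $\tau=O(K^2\log^2n)$. Hence the confined chain, started from $\mu_\theta$ and run for time $\tau$, ends within total variation distance $2\eta$ of $\mu_{\hat\theta}$.

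Let $\mathcal P_t$ be the semigroup of the unconfined chain. Lemma 2.2 now gives
$$\mu_\theta(\mathcal P_\tau g)\le\mu_{\hat\theta}(g)+2\eta\tag{8}$$
for every increasing $g$ with values in $[0,1]$.

*Iteration.* Start with $\theta_0(y)=1-\eta+\eta y$, and set $\theta_{l+1}=\hat\theta_l$, alternating the parity. After the first stage, $\theta_l(y)-y$ vanishes at 0 and 1 and is at most $M\sin(\pi y)$ at the grid points $i/M$. Each later stage replaces its values at the interior grid points of one parity by the averages of their neighbors. Such averaging multiplies $\sin(\pi y)$ by $\cos(\pi/M)$. By induction,
$$\sup_y\big(\theta_l(y)-y\big)\le M\cos^{\,l-2}(\pi/M)\qquad(l\ge2).$$
This is at most $\eta$ after $J=O(M^2\log n)$ stages.

Since $\mathcal P_t$ preserves increasing functions, we can iterate (8), and we do so for the function $x_v$. A sample from $\mu_{\theta_0}$ is within $\eta$ of the all-one state, and the linear coupling keeps the two chains within $\eta$. So the chain $X^+$ started from the all-one state satisfies
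$$\mathbb EX^+_v(J\tau)\le\mathbb E_\sigma x_v+2(J+1)\eta .$$
Reversing the order of $P$ gives the corresponding lower bound for the chain $X^-$ started from the all-zero state. Therefore
$$\mathbb E\|X^+(J\tau)-X^-(J\tau)\|_\infty\le4n(J+1)\eta .$$
As $M=O(n)$, this is at most $\delta/10$ when $c_0$ is large. Every other copy lies between $X^-$ and $X^+$, so Lemma 3.1 applies with $t=J\tau=O(\Delta^6F^2\log^5n)$. ∎

*Proof of Theorem 1.3.* The strip has $L$ levels $\{p\cdot v=j\}$. Each is an antichain of size $n/L$, and translations act transitively on it by automorphisms of the poset. So $F_v$ is constant on each level, and Lemma 2.1 gives $F\le L$. The upper bound is now Theorem 5.1 with $\Delta=2d$.

For the lower bound, split the strip into at most $p_1n/L$ lines in the direction $\mathbf e_1$. Along each line the lengths $s_v$ sum to at most 2. Hence the set $W=\{v:\mathbb E_\sigma s_v\le4p_1/L\}$ contains at least $n/2$ dots. Berwald's inequality [1] implies that a nonnegative concave function on a convex body has mean square at most twice its squared mean, and $s_v$ is such a function. So one stationary step changes $f=\sum_{v\in W}x_v$ by $O(L^{-2})$ in mean square.

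We claim that $\operatorname{Var}_\sigma f=\Omega(n)$. The sum $S=\sum_vx_v$ has mean $n/2$ and variance $n/12$. The vector field $(x_v(1-x_v))_v$ is tangent to every facet of $\mathcal O(P)$ and has divergence $n-2S$. Integration by parts therefore gives
$$2\operatorname{Cov}(f,S)=\sum_{v\in W}\mathbb E_\sigma[x_v(1-x_v)]\ge\frac7{64}\cdot\frac n4,$$
because on average only $n/4$ dots lie outside $[1/8,7/8]$. The claim follows from Cauchy–Schwarz.

Thus the one-step autocorrelation of $f$ is $1-R$, with $R=O(1/(nL^2))$. The transition operator is positive semidefinite, so by Jensen's inequality the $j$-step autocorrelation is at least $(1-R)^j$. If $t$ is the mixing time, the $kt$-step autocorrelation is $O(2^{-k})$ as $k\to\infty$. Hence $(1-R)^t\le1/2$, and $t\ge1/(2R)=\Omega(nL^2)$. ∎

## 6 Remarks

Theorem 1.1 concerns the worst poset of a given height, and particular posets can be much faster. An antichain mixes in $\Theta(n\log n)$ steps. For height two, Theorem 1.2 gives $O(n^2\log n)$, but our lower bound needs a middle dot. We expect the complete bipartite order to attain this bound as well.

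Theorem 1.3 uses real heights in an essential way, and says nothing about integer surfaces. Periodicity, on the other hand, enters the upper bound only through the estimate $F\le L$. For the box $\{1,\dots,L\}^d$, Theorem 1.2 gives $O(L^{d+1}\log L)$ moves per site, while the truth is presumably $L^2\log L$. The missing ingredient appears to be a bound of order $L$ on $F_v$ away from the two extreme corners. That is a question about counting linear extensions, with no dynamics in it.
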